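# A Few Hierarchies Approximate Every Cheeger Cut of a Planar Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isoperimetric partitioning is easy on a tree of segmentations, where it suffices to inspect each region. This article studies how much is lost when the trees are built from the edge weights alone and the vertex volumes are chosen afterwards. General tree approximations of graphs guarantee only a factor that is at least logarithmic in the number $n$ of vertices. We prove that every connected planar graph with positive edge weights has $O(\log^2 n)$ hierarchies that together contain a constant-factor approximate Cheeger cut for every choice of vertex volumes. The constant is absolute but very large. For the same graphs there exists a single random hierarchy whose expected loss is $O(\log\log n)$ for each fixed choice of volumes. Both results apply to 4-adjacency image graphs. The first fails for weighted three-dimensional grids with only two slices, where a constant factor can require $n^{\Omega(1)}$ hierarchies.

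**Key words.** Isoperimetric partitioning, Cheeger cut, hierarchical segmentation, planar graphs, tree approximations.

**AMS subject classifications.** 05C10, 05C85, 68W25, 90C27, 94A08

## 1. Introduction

The isoperimetric partitioning problem asks for a cut of an edge-weighted graph whose boundary is light compared with the volume of its smaller side. Grady and Schwartz [10] applied it to image segmentation, and Grady [9] accelerated their method by replacing the image graph with a maximum spanning tree (MST). Danda, Challa, Daya Sagar and Najman [5] analysed this reduction through the Power Watershed limit. In their conclusions they propose using the Cheeger ratio on a tree of segmentations, as in scale-set analysis [11], and ask whether the solutions so obtained admit bounds.

If the volume is known in advance, a good tree exists trivially: put the optimal cut in it. A hierarchy is useful because it is built once and then serves many purposes. The volume may count pixels, measure degrees or saliency, or be concentrated on seeds supplied later. We therefore fix the hierarchy first and the volume second.

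Two kinds of guarantee are known in this setting. A Gomory–Hu tree [8] is exact for volumes supported on two vertices. For arbitrary volumes one can use trees that approximate *all* cuts, introduced by Räcke [18]. A single such tree gives a factor $O(\log n\log\log n)$ [20], with more recent work on tight bounds in [23], and a random tree gives $O(\log n)$ in expectation [19]. Approximating all cuts by a tree costs $\Omega(\log n)$ already on square grids (see [20]), so that route stops at a logarithm even for images. Planar Cheeger cuts can also be computed exactly in pseudopolynomial time [17], and within a constant factor in near-linear time [1], improving on [21]. Those algorithms choose their candidate cuts after seeing the volume.

This leaves three questions.

1. Can a few hierarchies, fixed in advance, give a constant factor on every two-dimensional image?
2. Can a single hierarchy beat the logarithm?
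3. What happens in three dimensions?

Section 2 sets up the problem. Section 3 answers the first question positively for all planar graphs, using $O(\log^2 n)$ hierarchies. Section 4 merges them into one random hierarchy, with expected loss $O(\log\log n)$ for each fixed volume. To our knowledge, no sublogarithmic guarantee was known in either setting. Section 5 shows that the result of section 3 fails on weighted grids with two slices, and section 6 lists what remains open. Our hierarchies are built for the purpose, and no guarantee is claimed for the MST itself.

**Remark.** All proofs are in the appendices.

## 2. Isoperimetric Partitioning on Hierarchies

Throughout, $G=(V,E,w)$ is a connected simple graph with $n\ge4$ vertices and positive edge weights. For disjoint sets $X,Y$, let $w(X,Y)$ be the total weight of the edges between them. The boundary $\partial X$ consists of the edges between $X$ and $\bar X=V\setminus X$, and $\delta(X)=w(X,\bar X)$.

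A *volume* is a function $\mu:V\to\mathbb R_{\ge0}$ that is positive on at least two vertices. Put

$$m(X)=\min\{\mu(X),\mu(\bar X)\},\qquad h_\mu(X)=\frac{\delta(X)}{m(X)},\qquad h_G(\mu)=\min_X h_\mu(X),$$

where $h_\mu(X)=\infty$ if $m(X)=0$. The choice $\mu\equiv1$ gives the isoperimetric number used in [5]. Giving a seed more than half of the volume gives the minimum of $\delta(X)/\mu(X)$ over the sets avoiding that seed.

The quantity $m(X)$ is the distance from $X$ to $\{\emptyset,V\}$ in the pseudometric $\mu(X\triangle Y)$. Hence

$$m(X\triangle Y)\le m(X)+m(Y).\tag{1}$$

A *hierarchy* is a family of subsets of $V$, called *regions*, any two of which are nested or disjoint. Regions need not be connected. The *depth* is the largest number of regions containing one vertex. Adding $V$ and the singletons turns a hierarchy into a tree of segmentations.

Call $X$ a *shore* if $X$ and $\bar X$ are nonempty and both induce connected subgraphs. The following fact is standard.

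**Lemma 2.1.** *For every volume, the minimum $h_G(\mu)$ is attained by a shore.*

When $G$ is planar, fix an embedding and let $G^*$ be the dual. Each edge is identified with its dual edge, whose length is its weight. The boundaries of shores are then exactly the simple cycles of $G^*$. We use two published decomposition theorems.

**Theorem 2.2** ([6, Theorem 1]; see also [3]). *There is an absolute integer $b\ge1$ with the following property. Given a planar graph with edge lengths and $\ell>0$, one can construct $O(1)$ partitions of its vertices in expected polynomial time, such that every part induces a connected subgraph of diameter at most $b\ell$, and every ball of radius $\ell$ lies in a part of some partition.*

**Theorem 2.3** ([15]). *There is an absolute constant $c_0$ with the following property. Given a planar graph with weights $w_e$, lengths $x_e\ge0$ and $\Delta>0$, its vertices can be partitioned so that two vertices in the same part are at $x$-distance at most $\Delta$ in the graph, and the edges between parts weigh at most $c_0\sum_e w_ex_e/\Delta$.*

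## 3. A Few Hierarchies for All Volumes

Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $C$ such that every planar $G$ has $O(\log^2 n)$ hierarchies, each of depth $O(\log n)$, with the following property. For every volume $\mu$, some region $X$ of one of them satisfies*

$$h_\mu(X)\le C\,h_G(\mu).$$

*For rational weights, the hierarchies can be constructed in expected polynomial time.*

The factor, the number of hierarchies and their depth are bounded independently of the edge weights. In particular, the same bounds hold for each of the exponentiated graphs $(V,E,w^p)$ studied in [5]. The proof has three ingredients.

### 3.1. Linked sets

A set $S$ is *linked* if every $Y\subseteq S$ satisfies

$$\min\{\delta(Y),\delta(S\setminus Y)\}\le12\,w(Y,S\setminus Y).\tag{2}$$

Thus a light cut inside $S$ can only detach a piece whose whole boundary is light.

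**Lemma 3.2.** *Every shore $S$ of a planar graph can be partitioned into linked shores $S_i$ with $\sum_i\delta(S_i)\le4\delta(S)$, such that $\bigcup_i\partial S_i$ is a connected subgraph of $G^*$.*

This is a graph analogue of Jones's decomposition of plane domains [13]. Our proof adapts Klein's strips and columns [14]. A related planar decomposition appears in [4].

### 3.2. Frames

The second ingredient provides, at each scale $\ell$, sets that can split any sufficiently spread-out volume. Like the algorithms of [21, 1], it uses shortest-path trees in the dual.

**Lemma 3.3.** *Let $G$ be planar, $a=10b$ and $\ell>0$. One can construct $O(1)$ systems at scale $\ell$ in expected polynomial time. A system consists of a partition of $V$ into "blocks" and a hierarchy of depth $O(\log n)$ whose regions are called "frames". Each frame $Q$ has a "wall" $r(Q)$, which is either empty or a block disjoint from $Q$. The following hold.*

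*(a) Every frame satisfies $w\big(Q,V\setminus(Q\cup r(Q))\big)\le a\ell$.*

*(b) For each connected subgraph of $G^*$ of total length at most $\ell$, there is a system in which every set whose boundary lies in that subgraph is a union of blocks.*

*(c) For every system, every volume $\mu$ and every $0<\sigma\le\mu(V)/3$, at least one of the following holds.*

- *(c1) Some frame $Q$ with empty wall has $m(Q)\ge\sigma$.*
- *(c2) There is a block $r$ such that, whenever $U\subseteq V\setminus r$, $s\ge\sigma$ and $\mu(U)\ge2s$, some frame $Q$ with wall $r$ has $s\le\mu(U\cap Q)<2s$.*

### 3.3. Engulfing

A frame may be attached to its wall by edges of enormous total weight, so it cannot serve as a cut. It must be trimmed without knowing where the volume lies. The next lemma, which holds in every graph, is the central step.

**Lemma 3.4.** *Let $Q\subseteq V$ and $L>0$, let $\alpha$ be a nonnegative measure on $Q$ with $\alpha(Q)\le L$, and let $1/\varepsilon$ be a positive integer. There is a set $Z\subseteq Q$ with $\delta(Z)\le2\cdot3^{8/\varepsilon}L$ and the following property. For every $A\subseteq Q$ with $\delta(A)\le L$, there is a set $Y$ with*

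$$A\setminus Z\subseteq Y\subseteq A,\qquad w(Y,A\setminus Y)+\alpha(Y)\le\varepsilon L.$$

*For fixed $\varepsilon$ and rational data, $Z$ is computable in polynomial time.*

There may be exponentially many sets $A$, and their union may have a very heavy boundary. Nevertheless, one set $Z$ with a light boundary contains each of them, up to a piece that is weakly attached and carries little of $\alpha$.

### 3.4. Assembling the hierarchies

Fix the absolute constants

$$\eta=\frac1{768(a+1)},\qquad\varepsilon=\frac{\eta}{96(a+1)},\qquad\kappa=\frac\eta8,\qquad K=2\cdot3^{8/\varepsilon}(a+1).$$

For a frame $Q$ at scale $\ell$, put $Z(Q)=Q$ if its wall is empty. Otherwise let $Z(Q)$ be given by Lemma 3.4 with

$$L=(a+1)\ell,\qquad\alpha(v)=w\big(\{v\},V\setminus(Q\cup r(Q))\big).$$

In both cases $Z(Q)\subseteq Q$ and $\delta(Z(Q))\le K\ell$. These sets do not depend on the volume.

**Proposition 3.5.** *Let $G$ be planar and $h_G(\mu)=1$. There are an integer $k$ and a frame $Q$ at scale $\ell=2^k$ with $m(Z(Q))\ge\kappa\ell$.*

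Theorem 3.1 follows by sorting the sets $Z(Q)$ into hierarchies. Distant scales are made compatible using the components of the thresholded graph.

Since each vertex lies in few regions, the theorem also allows the volume to be edited interactively.

**Corollary 3.6.** *Let $G$ be planar with fixed rational edge weights. After expected polynomial-time preprocessing, one can maintain a pointer to a region $X$ with $h_\mu(X)\le C\,h_G(\mu)$, together with its ratio, using $O(\log^4 n)$ arithmetic operations for each change of one value $\mu(v)$.*

## 4. Going from Many Hierarchies to One

For a hierarchy $\mathcal H$ containing $V$ and the singletons, let $\operatorname{cost}_{\mathcal H}(D)$ be the least value of $\sum_i\delta(X_i)$ over all representations $D=X_1\triangle\dots\triangle X_k$ with $X_i\in\mathcal H$.

**Proposition 4.1.** *Let $G$ be planar, and let $\mathcal D$ be a family of nonempty proper subsets of $V$ in which each vertex lies in at most $P$ members. There is a random hierarchy $\mathcal H$ such that*

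$$\mathbb E\operatorname{cost}_{\mathcal H}(D)\le O(\log 2P)\,\delta(D)\qquad\text{for every }D\in\mathcal D.$$

The proof uses the minimax principle of [19, 2] and applies Theorem 2.3 at successive scales, as in [16]. The gain is that each set contributes to the edge lengths at only $O(\log2P)$ scales. Theorem 3.1 supplies a family with $P=O(\log^3 n)$, which gives our second result.

**Theorem 4.2.** *For every planar $G$ there exists a probability distribution on hierarchies $\mathcal H$, depending only on $G$, such that for each fixed volume $\mu$,*

$$\mathbb E\min_{X\in\mathcal H}h_\mu(X)\le O(\log\log n)\,h_G(\mu).$$

## 5. Going from One Slice to Two

The tree reduction of [9] was motivated by three-dimensional medical images. Theorem 3.1 has no analogue there.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For $N=2^d$ with $d\ge2$, the $N\times N\times2$ grid with 6-adjacency, which has $n=2N^2$ vertices, admits positive edge weights such that for any $t\ge1$ hierarchies there is a volume $\mu$ with*

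$$h_\mu(X)\ge c\,\frac{\log n}{\log(t\log n)}\,h_G(\mu)$$

*for all their regions $X$.*

On these grids, polylogarithmically many hierarchies lose $\Omega(\log n/\log\log n)$, and a constant factor requires $n^{\Omega(1)}$ hierarchies.

## 6. Conclusions and Perspectives

For planar images, optimizing the Cheeger ratio over trees of segmentations admits bounds of the kind asked for in [5]. Polylogarithmically many trees give a constant factor for all volumes at once, and one random tree gives $O(\log\log n)$ in expectation for each volume.

Three questions remain. First, we do not know whether one deterministic hierarchy gives a constant factor for all volumes on planar graphs. Second, our constant $C$ is astronomically large because of the exponential in Lemma 3.4, so the construction is not yet a practical segmentation method. Third, Lemmas 3.2 and 3.3 use planar duality, and it is natural to ask for an extension to graphs excluding a fixed minor.

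## Appendix A. Proof of Lemma 2.1

Let $X$ be a minimizer. The boundary weights of its components sum to $\delta(X)$, and by (1) their values of $m$ sum to at least $m(X)$. So some component is a minimizer, and we may assume that $X$ is connected. The same argument shows that some component of $\bar X$ is a minimizer. Its complement is connected, because every other component of $\bar X$ is adjacent to $X$. ∎

## Appendix B. Proof of Lemma 3.2

A shore is the set of faces of $G^*$ in a disk bounded by a simple cycle. A *chord* is a path of $G^*$ with two distinct ends on the cycle that otherwise lies in the open disk. Write $|P|$ for the length of a path. The disk is *$t$-tight* if the ends of every chord $P$ are joined by a boundary arc of length at most $t|P|$.

**An 11-tight disk is linked.** Let $S$ be its shore and put $\beta(v)=w(\{v\},\bar S)$ for $v\in S$. Since $\delta(Y)=\beta(Y)+w(Y,S\setminus Y)$, it suffices to prove

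$$\min\{\beta(Y),\beta(S\setminus Y)\}\le11\,w(Y,S\setminus Y).$$

This is trivial if $\beta$ is supported on one vertex. Otherwise, by Lemma 2.1 applied to $G[S]$ and $\beta$, we may assume that $Y$ and $S\setminus Y$ are connected and both adjacent to $\bar S$. The edges between them then form a chord whose two arcs have lengths $\beta(Y)$ and $\beta(S\setminus Y)$, and tightness applies.

It remains to cut the given disk along chords into 11-tight disks of total perimeter at most $4\delta(S)$. Adding chords keeps the union of the boundaries connected.

**Step 1: strips.** While the current disk is not 2-tight, consider the chords whose shorter arc is more than twice as long as the chord. Choose one with the shortest such arc $B$ and, subject to that, with least length. Call this chord $N$ and its ends $x,y$. Cut off the *strip* bounded by the two *sides* $N$ and $B$.

The perimeter of the current disk drops by $|B|-|N|>(|B|+|N|)/3$. If the final 2-tight disk has perimeter $f$, the strips therefore have total perimeter at most $3(\delta(S)-f)$.

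Each strip has two properties.

**(S1)** *If a walk $W$ in the strip has both ends on $B$ and does not visit both $x$ and $y$, then its ends are at distance at most $2|W|$ along $B$.*

To see this, split $W$ at its visits to $B$. Each piece with distinct ends is an edge of $B$, or contains a chord of the disk with the same ends. Such a chord spans a proper subarc of $B$, so by the choice of $B$ that subarc is at most twice as long as the chord.

**(S2)** *$N$ is a shortest path in the strip.*

Indeed, a shorter chord of the disk from $x$ to $y$ would contradict the choice of $N$. Any other simple $x$–$y$ path equals $B$ or visits an inner vertex of $B$. Splitting it at that vertex and using (S1) shows that its length is at least $|B|/2>|N|$.

**Step 2: bricks.** Fix a strip and put $\Lambda=|N|+|B|$. A *rung* is a chord of the strip with one designated end on $N$ and the other on $B$. We also regard $x$ and $y$ as trivial rungs of length zero. The *position* $s(R)$ of a rung is the sum of the distances from $x$ to its ends, measured along the respective sides. Thus $s(x)=0$ and $s(y)=\Lambda$.

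Accept the trivial rungs. Scan the others by nondecreasing length, and accept $R$ if $|s(R)-s(R')|>10|R|$ for every previously accepted $R'$. Then:

**(R1)** *Distinct accepted rungs satisfy $|s(R)-s(R')|>10\max\{|R|,|R'|\}$.*

**(R2)** *For every rung $R$ there is an accepted $R'$ with $|R'|\le|R|$ and $|s(R)-s(R')|\le10|R|$.*

By (S1) and (S2), a nontrivial rung with an end at $x$ or $y$ has position within $2|R|$ of $0$ or $\Lambda$. It is therefore rejected.

Suppose two distinct nontrivial accepted rungs are joined by a path of length $d\ge0$ that avoids $x$ and $y$. Let $g$ be the difference of their positions. Applying (S2) to a walk between their ends on $N$, and (S1) to a walk between their ends on $B$, gives $g\le4d+2(|R|+|R'|)<4d+2g/5$. Hence

$$g<20d/3.\tag{3}$$

In particular $d>0$, so accepted rungs are disjoint. They cut the strip into disks, called *bricks*, each lying between two rungs of consecutive positions. By (R1), the accepted rungs have total length at most $\Lambda/10$, so the bricks have total perimeter at most $6\Lambda/5$. The total over all bricks and the final disk is at most $\frac{18}5(\delta(S)-f)+f\le4\delta(S)$.

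**Step 3: bricks are 11-tight.** Let $P$ be a chord of length $d$ of the brick between $R_1$ and $R_2$, where $s(R_1)<s(R_2)$. There are five cases.

1. *Both ends lie on $N$, or both lie on $B$.* By (S2) or (S1), an arc of length at most $2d$ joins them. The pair $\{x,y\}$ is covered by (S2).

2. *The ends are an inner vertex of $N$ and an inner vertex of $B$.* Then $P$ is a rung. Take $R'$ from (R2), and assume by symmetry that $s(R')\le s(R_1)\le s(P)$. Then $s(P)-s(R_1)\le10d$. Also $|R_1|\le d$, either because $R_1=R'$ or by (R1). The arc through $R_1$ has length at most $11d$.

3. *Both ends are inner vertices of the same rung $R$.* If $P$ were shorter than the subpath of $R$ between its ends, there would be a shorter rung with the same position as $R$. Applying (R2) to it would contradict (R1). So that subpath has length at most $d$.

4. *One end $p$ lies on a side, and the other end $q$ is an inner vertex of a rung $R$.* Let $z$ be the end of $R$ on that side, and let $u$ be the length of $R$ between $z$ and $q$. The distance from $p$ to $z$ along the side is at most $2(d+u)$. Replacing the part of $R$ between $z$ and $q$ by $P$ gives a rung of length $|R|-u+d$. If $u>d$, then (R2) for this rung and (R1) give
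$$10|R|<10(|R|-u+d)+2(d+u).$$
Thus $u\le3d/2$ in all cases, and the arc through $z$ has length at most $2(d+u)+u\le13d/2$.

5. *The ends are inner vertices of $R_1$ and of $R_2$.* By (R1) and (3), the whole perimeter is at most $6g/5<8d$. ∎

## Appendix C. Proof of Lemma 3.3

Apply Theorem 2.2 to $G^*$. Each of the resulting partitions gives one system.

**Blocks.** Let $H$ be the subgraph of $G^*$ formed by the edges of length at most $b\ell$ whose ends lie in the same part. The blocks are the components of $(V,E\setminus H)$. They correspond to the faces of $H$. A connected subgraph of length at most $\ell$ lies in a ball of radius $\ell$, so it is contained in $H$ for one of the systems. This proves (b).

Choose a shortest-path tree in each part, and let $F$ be the union of these trees. It is a maximal spanning forest of $H$, and its paths have length at most $2b\ell$. By planar duality, the edges of $H\setminus F$ form a spanning tree $T$ on the blocks. Moreover, the fundamental cut of an edge of $T$ is its fundamental cycle with respect to $F$.

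A *branch at* a block $r$ is the union of the blocks in a component of $T-r$. By the preceding paragraph, every branch has boundary weight at most $3b\ell$.

**Ordering the branches.** The boundary of the face $r$ of $H$ consists of closed walks, on which each edge of $T$ at $r$ occurs exactly once. Order these edges, and hence the branches at $r$, by traversing the walks one after another. We claim that every union $Q$ of consecutive branches satisfies

$$w(Q,V\setminus(Q\cup r))\le4b\ell.\tag{4}$$

Let $W$ be a subwalk of one boundary walk, and let $F_W$ be the path of $F$ between its ends. Modulo 2, $W+F_W$ lies in the cycle space of $H$. It is therefore the sum of the fundamental cycles of the edges of $T$ on $W$, which is the boundary of the union of the corresponding branches. In $G$, every edge of $W$ has an end in $r$, so the edges of this boundary with no end in $r$ lie in $F_W$.

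For a complete walk, $F_W$ is empty. A run of consecutive branches involves at most two incomplete walks. This proves (4).

**Frames.** Root $T$ and use the heavy-path decomposition [22]: the *heavy* child of a block is a child with the most descendants, and the other children are *light*. Let $N_r$ be the union of $r$ and the subtrees of its light children.

Given an ordered list of positive weights $s_i$, there is an ordered binary tree in which leaf $i$ has depth at most $\log_2(\sum_js_j/s_i)+2$ [7]. Weighting sets by their numbers of blocks, build such a tree in two situations:

- on the sets $N_r$ along each heavy path;
- on the light subtrees at each block $r$, in the order above.

The frames are the unions associated with the nodes of these binary trees. A union of at least two light subtrees at $r$ has wall $r$. All other frames have empty wall.

The frames form a hierarchy. Those containing a given vertex come from $O(\log n)$ binary trees, and the logarithms in the depth bounds telescope. So the depth is $O(\log n)$.

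A frame with empty wall is a subtree of $T$ or a difference of two subtrees, so its boundary weighs at most $6b\ell$. A frame with wall $r$ is obtained from a run of consecutive branches by deleting at most two of them, namely the parent branch and the heavy branch. By (4), it satisfies (a) with $4b+6b=a$.

**Proof of (c).** Suppose (c1) fails. Then every frame with empty wall is either *small*, with volume below $\sigma$, or *large*, with complement of volume below $\sigma$. The frame $V$ is large. Take a minimal large frame with empty wall.

This frame is not a union of two small frames, since $\mu(V)\ge3\sigma$. So it equals $N_r$ for some $r$, and all light subtrees at $r$ are small.

Let $U$ and $s$ be as in (c2). The light subtrees at $r$ together contain more than $2s-\sigma\ge s$ of the volume of $U$. In their binary tree, take a lowest node $Q$ with $\mu(U\cap Q)\ge s$. It is not a leaf, so its wall is $r$. Each of its two children contains less than $s$, so $\mu(U\cap Q)<2s$. ∎

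## Appendix D. Proof of Lemma 3.4

Put $\theta=\varepsilon/8$ and $\operatorname{TV}(p)=\sum_{uv\in E}w_{uv}|p_u-p_v|$. Among the functions $V\to[0,1]$ that vanish outside $Q$, let $\mathcal P$ be those with $\operatorname{TV}\le L$, and let $\Phi$ be those with $\operatorname{TV}\le3^{1/\theta}L$. Define

$$f(\varphi,p)=\sum_{uv\in E}w_{uv}\min\{p_u,p_v\}\,|\varphi_u-\varphi_v|+\sum_{v\in Q}\alpha(v)\,p_v(1-\varphi_v).$$

Both sets are compact and convex. The function $f$ is continuous, convex in $\varphi$ and concave in $p$.

Given $p\in\mathcal P$, take $\varphi=g\circ p$, where $g$ is the logarithmic cutoff

$$g(t)=\min\{1,\max\{0,1+\theta\ln(t/\theta)\}\},\qquad g(0)=0.$$

Its derivative is $\theta/t$ on $(\theta e^{-1/\theta},\theta)$ and zero outside the closure of this interval. So $g$ is $e^{1/\theta}$-Lipschitz, and $\varphi\in\Phi$. Also,

$$\min\{s,t\}\,|g(s)-g(t)|\le\theta|s-t|,\qquad t(1-g(t))\le\theta.$$

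Hence $f(\varphi,p)\le2\theta L$. By the minimax theorem, there is a single $\varphi\in\Phi$ with

$$f(\varphi,p)\le\varepsilon L/4\qquad\text{for all }p\in\mathcal P.\tag{5}$$

Since $\int_0^1\delta(\{\varphi>s\})\,ds=\operatorname{TV}(\varphi)$, some $s\in(0,1/2)$ gives a set $Z=\{\varphi>s\}\subseteq Q$ with $\delta(Z)\le2\cdot3^{1/\theta}L$.

Now let $A\subseteq Q$ satisfy $\delta(A)\le L$, so that $\mathbf 1_A\in\mathcal P$. For $t\in(1/2,3/4)$, the set $Y_t=A\cap\{\varphi\le t\}$ contains $A\setminus Z$. The average of $w(Y_t,A\setminus Y_t)$ over these $t$ is at most four times the first sum in $f(\varphi,\mathbf 1_A)$. For each such $t$, $\alpha(Y_t)$ is at most four times the second sum. By (5), some $Y_t$ has the required property.

Finally, maximizing $f(\varphi,\cdot)$ over $\mathcal P$ is a linear program. This gives a separation oracle for the rational polytope of those $\varphi\in\Phi$ that satisfy (5). The ellipsoid method therefore finds $\varphi$, and hence $Z$, in polynomial time. ∎

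## Appendix E. Proof of Proposition 3.5

Since $h_G(\mu)=1$,

$$m(X)\le\delta(X)\qquad\text{for all }X.\tag{6}$$

At scale $\ell$ we write $L=(a+1)\ell$, and we always apply Lemma 3.3(c) with $\sigma=\eta\ell/4$. If (c1) holds in any application, we are done, because $\sigma=2\kappa\ell$. So we assume that (c2) holds, and call its block the *centre* of the system. By Lemma 3.3(a),

$$\delta(U\cap Q)\le\delta(U)+a\ell\qquad\text{whenever }U\cap r(Q)=\emptyset.\tag{7}$$

**Claim.** *It suffices to find a system at a dyadic scale $\ell$ and a linked set $S$, disjoint from its centre, with $\delta(S)\le\ell$ and $m(S)\ge\eta\ell=4\sigma$.*

Apply (c2) with $U=S$ and $s=\sigma$. This gives a frame $Q$ such that $A=S\cap Q$ satisfies $\sigma\le\mu(A)<2\sigma$. By (7), $\delta(A)\le L$. Take the set $Y$ that Lemma 3.4 provides for $A$ and $Z(Q)$. Since $S$ avoids the wall of $Q$,

$$w(Y,S\setminus Y)\le w(Y,A\setminus Y)+\alpha(Y)\le\varepsilon L=\sigma/24.$$

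By (2), one of $Y$ and $S\setminus Y$ has boundary weight at most $\sigma/2$.

The set $S\setminus Y$ has volume at least $2\sigma$, and its complement contains $\bar S$. So (6) gives $\delta(S\setminus Y)\ge2\sigma$, and therefore $\delta(Y)\le\sigma/2$. Since $\mu(\bar Y)\ge4\sigma$, (6) now gives $\mu(Y)\le\sigma/2$.

Thus $Z(Q)\supseteq A\setminus Y$ has volume at least $\sigma/2=\kappa\ell$. Its complement contains $S\setminus Q$, which has volume at least $2\sigma$. This proves the claim.

**Finding $S$.** By Lemma 2.1 there is a shore $S_0$ with $\delta(S_0)=m(S_0)=:M$. Apply Lemma 3.2 to both $S_0$ and $\bar S_0$. The boundaries of all the pieces form a connected subgraph of $G^*$ of length at most $8M$.

Let $\ell_0$ be the power of two with $8M\le\ell_0<16M$. By Lemma 3.3(b), there is a system at scale $\ell_0$ in which all pieces are unions of blocks. Part (c) applies because $\mu(V)\ge2M\ge3\eta\ell_0/4$.

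The centre lies in one of $S_0$ and $\bar S_0$. The other side has volume at least $M$, and its pieces have total boundary weight at most $4M$. So one of its pieces $S$ satisfies

$$\mu(S)\ge\delta(S)/4,\qquad\mu(\bar S)\ge M,\qquad\delta(S)\le4M.$$

*Case 1: $\delta(S)\ge4\eta\ell_0$.* Then $m(S)\ge\eta\ell_0$, and the claim applies at scale $\ell_0$.

*Case 2: $\delta(S)<4\eta\ell_0$.* Let $\ell$ be the power of two with $\delta(S)\le\ell<2\delta(S)$. Then $\ell<128\eta M$, so

$$\mu(S)>\ell/8,\qquad\mu(\bar S)\ge M>6L.$$

Since $\partial S$ is a cycle of $G^*$, there is a system at scale $\ell$ in which $S$ is a union of blocks.

Suppose its centre lies in $S$. Apply (c2) with $U=\bar S$ and $s=2L$. The resulting set $\bar S\cap Q$ has volume in $[2L,4L)$, so $m(\bar S\cap Q)\ge2L$. By (7) its boundary weighs at most $L$, which contradicts (6). So the centre is disjoint from $S$, and the claim applies at scale $\ell$. ∎

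## Appendix F. Proofs of Theorem 3.1 and Corollary 3.6

Put $\tau=\kappa/(4|E|)$. At scale $\ell$, define two partitions of $V$. The *islands* are the components formed by the edges heavier than $\tau\ell$. The *atoms* are the components formed by the edges heavier than $(K+1)\ell$. Every island and every set $Z(Q)$ is a union of atoms. In each island, mark one atom with the most vertices.

For each frame $Q$ and island $\Gamma$, keep whichever of $\Gamma\cap Z(Q)$ and $\Gamma\setminus Z(Q)$ avoids the marked atom. Discard empty sets. The edges between islands weigh at most $\kappa\ell/4$ in total, so every kept set has boundary weight at most $(K+1)\ell$.

**Approximation.** Rescale $\mu$ so that $h_G(\mu)=1$, and take $\ell$ and $Z=Z(Q)$ from Proposition 3.5. Then $\mu(V)\ge2\kappa\ell$. By (6), every union of islands has $m\le\kappa\ell/4$.

Some island $\Gamma$ has $\mu(\bar\Gamma)\le\kappa\ell/4$. Otherwise every island would have volume at most $\kappa\ell/4$, and some union of islands would have volume in $(\kappa\ell/4,\kappa\ell/2]$, which is impossible.

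Both $\Gamma\cap Z$ and $\Gamma\setminus Z$ therefore have volume at least $3\kappa\ell/4$. The one that was kept has ratio at most $C=4(K+1)/(3\kappa)$.

**Nesting.** Fix a scale, a system and a level of its frame hierarchy. The frames at this level are disjoint, so their sets $Z(Q)$ are disjoint. In each island at most one of these sets is complemented, and that complement contains the other kept sets. So the kept sets form a hierarchy of depth at most 2. This gives $O(\log n)$ families per scale, which we number arbitrarily.

Let $s=\lceil\log_2((K+1)/\tau)\rceil=O(\log n)$. If $\ell'\le2^{-s}\ell$, then every island at scale $\ell$ lies in an atom at scale $\ell'$. Hence a kept set at scale $\ell$ is contained in, or disjoint from, each kept set at scale $\ell'$.

Merge the families that have the same number and whose scales $2^k$ have the same residue $k\bmod s$. This yields $O(\log^2 n)$ hierarchies.

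**Depth.** If $v$ lies in a kept set at some scale, its atom is unmarked, so its island is at least twice as large as its atom. At the next lower scale in the same residue class, its atom contains that island. This doubling happens at most $\log_2n$ times, so each hierarchy has depth at most $2\log_2n$.

**Time.** A scale contributes a kept set only if some edge weight lies in $(\tau\ell,(K+1)\ell]$. There are $O(n\log n)$ such dyadic scales. Each takes expected polynomial time by Lemmas 3.3 and 3.4. This proves Theorem 3.1.

For Corollary 3.6, each vertex lies in at most $P=O(\log^3 n)$ regions. Store the regions in a balanced search tree ordered by $\mu(X)$, recording subtree minima of $\delta(X)/\mu(X)$. A change of $\mu(v)$ updates at most $P$ entries. One prefix query then finds the best region with $\mu(X)\le\mu(V)/2$. Since $\sum_X\mu(X)\le P\mu(V)$, fewer than $2P$ regions remain, and these are evaluated directly. The total is $O(P\log n)$ operations. ∎

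## Appendix G. Proofs of Proposition 4.1 and Theorem 4.2

There are finitely many hierarchies. By the minimax theorem and continuity, it suffices to find, for any positive numbers $q_D$, one hierarchy with

$$\sum_Dq_D\operatorname{cost}_{\mathcal H}(D)\le O(\log2P)\sum_Dq_D\,\delta(D).\tag{8}$$

Let $d(u,v)$ be the sum of $q_D$ over the sets $D$ that separate $u$ from $v$. Choose integers $j_0<j_1$ with $2^{j_0}<\min_Dq_D$ and $2^{j_1}\ge P\max_Dq_D$. At level $j\in[j_0,j_1]$, call $D$ *heavy* if $q_D>2^j$, *light* if $q_D\le2^j/P$, and *active* otherwise.

Give each edge $e$ the length $\sum q_D$, summed over the active $D$ with $e\in\partial D$. Apply Theorem 2.3 with $\Delta=2^j$, and refine the result by membership in every heavy set. Call this partition $\Pi_j$. At level $j_1$ all sets are light, and we take $\Pi_{j_1}=\{V\}$.

Consider two vertices in one part of $\Pi_j$. Heavy sets contribute nothing to their distance $d$, active sets contribute at most $2^j$, and light sets contribute at most $2P\cdot2^j/P$. So each part has $d$-diameter at most $3\cdot2^j$.

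Let $W_j$ be the weight of the edges cut by $\Pi_j$. Then

$$2^jW_j\le\sum_{D\text{ heavy}}2^j\delta(D)+c_0\sum_{D\text{ active}}q_D\,\delta(D).$$

Each set is active at no more than $\log_22P$ levels. Hence

$$\sum_j2^jW_j\le(2+c_0\log_22P)\sum_Dq_D\,\delta(D).\tag{9}$$

Let $\mathcal R_j$ be the common refinement of the partitions $\Pi_i$ with $i\ge j$. Let $\mathcal H$ consist of all parts of all $\mathcal R_j$, together with the singletons. Choose a representative vertex in each part at each level.

For a given $D$, select each part whose representative is separated by $D$ from the representative of its parent. Also select $V$ if its representative lies in $D$. No part of $\mathcal R_{j_0}$ is split by $D$, so the symmetric difference of the selected parts is $D$. The diameter bound at level $j+1$ now gives

$$\sum_Dq_D\operatorname{cost}_{\mathcal H}(D)\le\sum_{j<j_1}3\cdot2^{j+1}\sum_{X\in\mathcal R_j}\delta(X)\le12\sum_j2^j\sum_{i\ge j}W_i\le24\sum_i2^iW_i.$$

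Together with (9), this proves (8) and Proposition 4.1.

For Theorem 4.2, apply the proposition to all regions of Theorem 3.1, so that $P=O(\log^3n)$. Given $\mu$, choose such a region $D$ with $h_\mu(D)\le C\,h_G(\mu)$. If $D=X_1\triangle\dots\triangle X_k$, then $\sum_im(X_i)\ge m(D)$ by (1). Therefore

$$\min_{X\in\mathcal H}h_\mu(X)\le\frac{\operatorname{cost}_{\mathcal H}(D)}{m(D)}.$$

Taking expectations completes the proof. ∎

## Appendix H. Proof of Theorem 5.1

Put $k=\lceil16\ln(td^2)\rceil$ and $\rho=d/16$. We prove a loss of at least $d/(128k)$, which implies the theorem. This is trivial if $k>d$, so assume $k\le d$.

**The hypercube.** First consider $t$ hierarchies on $\{0,1\}^d$ with unit edge weights. Replace each region with more than $N/2$ vertices by its complement, and discard empty sets. This preserves the hierarchy property and all finite ratios. We use the edge-isoperimetric inequality $\delta(X)\ge|X|\log_2(N/|X|)$ [12].

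Say that a region $X$ *serves* a subcube $S$ if $\delta(X)\le\rho|X\cap S|$. In that case

$$|X|\ge N2^{-\rho},\qquad|X\cap S|\ge|X|/\rho.\tag{10}$$

Fix a vertex $x$. Choose a uniformly random set $I$ of $k$ coordinates, and let $S$ be the subcube of vertices that agree with $x$ on $I$. A vertex at Hamming distance at least $d/4$ from $x$ lies in $S$ with probability at most $(3/4)^k$. By Hoeffding's inequality, at most $Ne^{-d/8}$ vertices are closer to $x$. So every fixed set $X'$ with $|X'|\ge N2^{-\rho}$ satisfies

$$\mathbb E|X'\cap S|\le\big((3/4)^k+e^{-d/16}\big)|X'|\le2e^{-k/16}|X'|.$$

In each hierarchy, the regions containing $x$ form a chain. For each size range $[2^i,2^{i+1})$ that occurs in the chain, take the largest member $X'$ in that range. This gives at most $td$ sets in all. If a region containing $x$ serves $S$, then by (10) its set $X'$ has size at least $N2^{-\rho}$ and satisfies $|X'\cap S|\ge|X'|/(2\rho)$. By Markov's inequality and a union bound, this happens with probability at most

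$$td\cdot4\rho\,e^{-k/16}\le1/4.$$

Averaging over $x$, we can fix $I$ so that at most a quarter of the vertices lie in a region serving their own subcube. Call those vertices *served*. At least half of the $2^k$ subcubes have at most half of their vertices served. Choose two such subcubes $S_1,S_2$, and let $U_i\subseteq S_i$ be their unserved vertices. Let $\mu$ be the counting measure on $U_1\cup U_2$.

A region that meets $U_i$ does not serve $S_i$. So every region satisfies $\delta(X)\ge\rho|X\cap U_i|$ for $i=1,2$, and hence $h_\mu(X)\ge\rho/2=d/32$. On the other hand, $\delta(S_1)=k|S_1|$ and $m(S_1)\ge|S_1|/2$.

**The grid.** Number the hypercube vertices $1,\dots,N$. Partition the grid into the connected sets

$$C_i=\{(i,j,0):1\le j\le N\}\cup\{(j,i,1):1\le j\le N\}.$$

Give weight $dN$ to every edge inside a set $C_i$. The edge between $(i,j,0)$ and $(i,j,1)$ joins $C_i$ to $C_j$. Give it weight 1 when $i<j$ are adjacent in the hypercube. Give all remaining edges positive weights with sum at most 1.

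Given $t$ hierarchies on the grid, their regions that are unions of sets $C_i$ form hierarchies on the hypercube. Take the volume constructed above, placing the volume of vertex $i$ at $(i,i,0)$. These regions have ratio at least $d/32$. Every other region cuts an edge of weight $dN$, so its ratio is at least $d$. Finally,

$$h_G(\mu)\le\frac{k|S_1|+1}{|S_1|/2}\le4k.$$

The loss is therefore at least $d/(128k)$. ∎
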